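# Honest inference in the survival regression discontinuity design with finitely many latent types

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a regression discontinuity design, the cumulative hazard difference is usually estimated from the subjects near the cut-off, at the rate $n^{-s/(2s+1)}$ for smoothness $s$. This paper determines how much the other subjects add when the treatment effect is additive and the forcing variable acts through an unobserved confounder with at most $K$ values, called types. Suppose that the true law has $K-m$ types, that $q\ge2$ of them occur on both sides of the cut-off, and that hazard rates have smoothness $\beta$ in time. For generic hazard rates and independent censoring, the shortest honest confidence interval has length of exact order $n^{-\sigma/(2\sigma+2m)}$, with $\sigma=(2m+1)s+\beta+1$, when $m\le q-2$. When $m\ge q-1$ the order is $n^{-s/(2s+1)}$. The first rate is always the faster one. It is root-$n$ for $m=0$, and it remains polynomial for $s=0$, where subjects may sort themselves around the cut-off. For $m=0$ we also give an explicit asymptotically Gaussian estimator, and show that root-$n$ estimation survives polynomial direct effects of the forcing variable.

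***Keywords:*** Additive hazards; censoring; confounding; finite mixtures; honest confidence intervals; manipulation; optimal rates; regression discontinuity.

## 1 Introduction

A regression discontinuity design compares subjects whose forcing variable falls just above a cut-off with subjects whose forcing variable falls just below it (Hahn et al., 2001; see Cattaneo and Titiunik, 2022, for a review). Stoltenberg (2022) carried the design over to counting processes. In his model the potential lifetimes have hazard rates $\alpha_0(t,Z,U)$ and $\alpha_1(t,Z,U)$, with $Z$ the forcing variable and $U$ an unobserved confounder. His functional independence assumption says that $\alpha_1-\alpha_0$ does not depend on $U$. Under it, his local polynomial Aalen estimator recovers the cumulative difference $\Theta$ at the cut-off, at the rate $n^{-2/5}$ in the local linear case. Other methods for censored outcomes (Cho et al., 2019; Schuessler et al., 2026) are also local. All of them use a vanishing fraction of the sample and rely on continuity at the cut-off.

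Functional independence has a consequence that a local estimator does not exploit. An effect that is the same for all values of $U$ does not alter how the risk set is selected on $U$. The same selection therefore operates on both sides of the cut-off, and it shows in the changing distribution of $Z$ among those at risk. We ask what this information is worth: *if $Z$ acts through a confounder with at most $K$ values, how short can a valid confidence interval for $\Theta$ be?*

Data can bound the number of components of a mixture from below but not from above (Donoho, 1988), so the answer must cover the case where $K$ is too large. Let $m$ be the number of spare types and $q$ the number of types that occur on both sides. Let $s$ and $\beta$ be the smoothness in $z$ and in time. Our main result, Corollary 3.8, is that the optimal length is generically of order $n^{-\rho}$, where

$$
\rho=\frac{(2m+1)s+\beta+1}{2\{(2m+1)s+\beta+1+m\}}\quad\text{if } m\le q-2,\qquad
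\rho=\frac{s}{2s+1}\quad\text{if } m\ge q-1. \tag{1.1}
$$

For Lipschitz hazard rates ($\beta=1$) and $q\ge5$, the exponents are as follows.

| | $m=0$ | $m=1$ | $m=2$ | $m=3$ | $m\ge q-1$ |
|---|---|---|---|---|---|
| two derivatives in $z$ ($s=2$) | $1/2$ | $4/9$ | $3/7$ | $8/19$ | $2/5$ |
| no continuity in $z$ ($s=0$) | $1/2$ | $1/3$ | $1/4$ | $1/5$ | not identified |

A single interval attains these rates without knowledge of $m$ or $q$.

The idea that the forcing variable only measures a latent variable is used by Rokkanen (2015), who needs further measurements, and by Eckles et al. (2020), who need the law of $Z$ given $U$. Proximal methods use two proxies for $U$ (Miao et al., 2018; for additive hazards, Li et al., 2024). Here $Z$ is the only covariate and its law given $U$ is unknown. Gerard et al. (2020) obtain bounds when some subjects always place themselves above the cut-off. Such subjects are allowed here, as types that occur on one side only.

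The rank restriction implied by a finite mixture is well known (Kasahara and Shimotsu, 2014). In general it does not identify the components (Henry et al., 2014), and we do not estimate them. That spare components slow down estimation is familiar from parametric mixtures (Chen, 1995; Heinrich and Kahn, 2018). Under smoothness bounds alone, honest intervals cannot improve on the local rate even at very smooth laws (Low, 1997; Armstrong and Kolesár, 2018). To our knowledge, the intermediate rates and the threshold in (1.1) are new.

The rest of this section sets out the model and the criterion. Section 2 states the assumptions and treats the special case of a known number of types. Section 3 constructs the interval, proves that its length is optimal, and considers direct effects of $Z$. The longer proofs are in the appendices.

### 1.1 Potential lifetimes and latent types

Let $Z\in[-1,1]$ have density $f_Z$. Put the cut-off at zero, and write $x(z)=I\{z\ge0\}$ and $X=x(Z)$. The confounder $U$ takes values in $\{1,\dots,K\}$, and $\pi_k(z)=\Pr(U=k\mid Z=z)$. Given $Z$ and $U=k$, the potential lifetimes $\widetilde T^0,\widetilde T^1$ and the censoring time $C$ are independent, with hazard rates

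$$
\alpha_k(t),\qquad \alpha_k(t)+\theta(t),\qquad \alpha_k^C(t), \tag{1.2}
$$

respectively. From here on, the subscript of $\alpha$ denotes the type. All these functions are unknown. With $T=\min(\widetilde T^X,C)$, we observe $Z$ and the processes

$$
N(t)=I\{T\le t,\ \widetilde T^X\le C\},\qquad Y(t)=I\{T\ge t\},\qquad 0\le t\le\tau .
$$

Write $\Theta(t)=\int_0^t\theta$ and $y_k(t)=\exp\{-\int_0^t(\alpha_k+\alpha_k^C)\}$. Then

$$
\Pr(T\ge t\mid Z=z)=e^{-x(z)\Theta(t)}y(t,z),\qquad y(t,z)=\sum_k\pi_k(z)y_k(t). \tag{1.3}
$$

Dividing the subdensity of an observed event by (1.3) shows that, in the observed filtration, $N$ has intensity

$$
Y(t)\{\bar\alpha(t,Z)+X\theta(t)\},\qquad \bar\alpha(t,z)=\frac{\sum_k\pi_k(z)y_k(t)\alpha_k(t)}{y(t,z)}. \tag{1.4}
$$

### 1.2 The rank restriction

Let $J_z=[z,0)$ for $z<0$ and $J_z=[0,z]$ for $z\ge0$. Define $F(t,z)=\Pr(T\ge t,Z\in J_z)$ and $F_k(z)=\Pr(U=k,Z\in J_z)$. By (1.3),

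$$
e^{x(z)\Theta(t)}F(t,z)=\sum_k y_k(t)F_k(z)=:F^0(t,z). \tag{1.5}
$$

Multiplying the at-risk process by $e^{X\Theta(t)}$ is the device used in structural cumulative survival models (Martinussen et al., 2017). Here it produces a kernel of rank at most $K$.

Throughout, $\|\cdot\|$ is the supremum norm and $\|\cdot\|_I$ the supremum over $I$. For a bounded kernel $H$, set

$$
D(H)=\inf\Big\{\|H-R\|:\ R(t,z)=\sum_{k=1}^K u_k(t)v_k(z),\ \ u_k,v_k\text{ continuous}\Big\}.
$$

Then $D(e^{x\Theta}F)=0$ and $|D(H)-D(H')|\le\|H-H'\|$.

### 1.3 Estimand and criterion

The estimand is $\Theta(t_0)$ for a fixed $t_0\in(0,\tau]$. Under (1.2), this is Stoltenberg's cumulative effect at the cut-off. Fix $a\in(0,1/2)$. An interval $\mathcal C_n$ is *honest* over a class $\mathcal P$ of laws of $(\widetilde T^0,\widetilde T^1,C,Z,U)$ if

$$
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}P\{\Theta(t_0)\in\mathcal C_n\}\ge1-a .
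$$

We say that the *optimal length at $P$* is of order $\epsilon_n$ if some honest interval has length $O_P(\epsilon_n)$ and none has length $o_P(\epsilon_n)$.

## 2 Data, assumptions, and a first estimator

### 2.1 The model class and the true law

The data are $n$ independent copies $(Z_i,N_i,Y_i)$ of $(Z,N,Y)$. For $b>0$, let $\|f\|_{(b)}$ be the Hölder norm: the largest supremum norm of the derivatives of orders $0,\dots,\lceil b\rceil-1$, plus the Hölder constant of the last of these with exponent $b-\lceil b\rceil+1$. Set $\|f\|_{(0)}=\|f\|$. Fix $s\ge0$, $\beta\ge0$ and $M>2$. The class $\mathcal P$ is defined by the following assumption, which is always in force.

**Assumption 1.** The model of Section 1.1 holds, $M^{-1}\le f_Z\le M$, and each of $\|\pi_k\|_{(s)}$, $\|\alpha_k\|_{(\beta)}$, $\|\alpha_k^C\|_{(\beta)}$ and $\|\theta\|_{(\beta)}$ is at most $M$.

For $s=0$ the $\pi_k$ are unrestricted and may jump at the cut-off. The remaining assumptions concern only the law $P$ at which length is evaluated. They play no part in coverage.

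**Assumption 2.** The types of positive probability are $1,\dots,r$, and $y_1,\dots,y_r$ are linearly independent. On each side of the cut-off, the $\pi_k$ of the types occurring there are linearly independent in $L^1$. The types occurring on both sides are $1,\dots,q$, with $q\ge2$.

**Assumption 3.** The hazard rates are infinitely differentiable, the Wronskian of $y_1,\dots,y_q$ is nonzero at $0$ and at $t_0$, and $y_1(t_0)\ne y_2(t_0)$.

**Assumption 4.** The censoring hazard is the same for all types. The functions $\alpha_k$, $\alpha_k+\theta$ and $\pi_1,\dots,\pi_q$ are bounded away from zero. The Hölder norms in Assumption 1 are strictly less than $M$.

Assumption 4 is needed only for the lower bounds. We write

$$
m=K-r,\qquad V=\operatorname{span}(y_1,\dots,y_r),\qquad V_*=\operatorname{span}(y_1,\dots,y_q),
$$

and give $V$ the Euclidean norm $|\cdot|$ in which the $y_k$ are orthonormal. The constants implied by $\lesssim$ never depend on $n$. Unless said to be uniform over $\mathcal P$, they may depend on $P$.

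Call $V$ *$d$-rigid* if, for every $d$-dimensional subspace $W\subset V$, each linear map $L:W\to V$ with

$$
v\cdot Lv'=v'\cdot Lv\quad\text{on }[0,\tau]\quad\text{for all }v,v'\in W \tag{2.1}
$$

is of the form $Lv=\lambda v$ for a constant $\lambda$. In particular, no nonconstant function then multiplies a $d$-dimensional subspace of $V$ back into $V$, except by varying where that subspace vanishes. The notion is a relative of the Sidon spaces of additive combinatorics (Bachoc et al., 2017), and case (ii) below corresponds to the max-span condition of Roth et al. (2018).

**Lemma 2.1 (Rigidity).** *Let $y_1,\dots,y_r$ be linearly independent. Then $V$ is $d$-rigid in each of these cases:*

*(i) $d=r$;*

*(ii) $d\ge2$ and the products $y_jy_k$, $j\le k$, are linearly independent;*

*(iii) $y_k(t)=y_*(t)e^{-\lambda_kt}$, and no nonzero number occurs $d$ or more times among the differences $\lambda_j-\lambda_k$.*

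*Suppose that $V$ is $d$-rigid, $W\subset V$ has dimension $d$, $L:W\to V$ is linear, and a function $\xi$ satisfies $\|Lv-\xi v\|\le\eta|v|$ on $W$. Then there is a number $\lambda$ such that*

$$
|Lv-\lambda v|+\|(\xi-\lambda)v\|\lesssim\eta|v|,\qquad v\in W, \tag{2.2}
$$

*with a constant that depends on $V$ only.*

The proof is in Appendix A.1. Condition (ii) and the conditions in Assumption 3 hold for an open and dense set of smooth hazard rates. Indeed, each says that a Gram determinant, a Wronskian or a difference is nonzero. These quantities are analytic along line segments of hazard rates, and they are nonzero for constant rates with distinct pairwise sums.

### 2.2 An estimator without a bandwidth

Suppose that $q=r=K$. Choose a bounded $\phi:[-1,1]\to\mathbb R^K$ for which the matrices $G_g=\mathrm E[I\{X=g\}\phi(Z)\pi(Z)^{\rm t}]$, $g=0,1$, are invertible. Such a $\phi$ exists by Assumption 2. The averages

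$$
\widehat\mu_g(t)=n^{-1}\sum_{i=1}^nI\{X_i=g\}\phi(Z_i)Y_i(t)
$$

have means $\mu_g=e^{-g\Theta}G_g(y_1,\dots,y_K)^{\rm t}$, which never vanish. With $B=G_1G_0^{-1}$,

$$
B\mu_0(t)=e^{\Theta(t)}\mu_1(t). \tag{2.3}
$$

Thus one matrix makes $B\mu_0(t)$ parallel to $\mu_1(t)$ at all times. It can be fitted by linear least squares, as a projective transformation is fitted in computer vision (Hartley and Zisserman, 2004). Let $\Pi(t)$ and $\widehat\Pi(t)$ be the orthogonal projections onto $\mu_1(t)^\perp$ and $\widehat\mu_1(t)^\perp$, and set

$$
\widehat B=\arg\min_{B'}\Big\{\int_0^\tau|\widehat\Pi B'\widehat\mu_0|^2\,dt+|B'\widehat\mu_0(0)-\widehat\mu_1(0)|^2\Big\},\qquad
\widetilde\Theta=\log\frac{\widehat\mu_1^{\rm t}\widehat B\widehat\mu_0}{|\widehat\mu_1|^2}.
$$

For a vector function $f$ and a matrix $A$, write

$$
\mathcal Jf=\int_0^\tau\Pi f\mu_0^{\rm t}\,dt+f(0)\mu_0(0)^{\rm t},\qquad \mathcal HA=\mathcal J(A\mu_0).
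$$

**Theorem 2.2 (Limiting normality).** *Let Assumption 2 hold with $q=r=K$, and let $s\ge0$ be arbitrary. Then $\mathcal H$ is invertible, and in $\ell^\infty[0,\tau]$*

$$
\sqrt n(\widetilde\Theta-\Theta)\Rightarrow\frac{\mu_1^{\rm t}\{\mathbb G-(\mathcal H^{-1}\mathcal J\mathbb G)\mu_0\}}{e^{\Theta}|\mu_1|^2},
$$

*where $\mathbb G$ is a mean zero Gaussian process with the covariance function of $\{(1-X)B\phi(Z)-Xe^{\Theta(t)}\phi(Z)\}Y(t)$.*

*Proof.* We have $\operatorname{tr}(A^{\rm t}\mathcal HA)=\int|\Pi A\mu_0|^2dt+|A\mu_0(0)|^2$. If this is zero, then by (2.3), $A\mu_0=\xi B\mu_0$ for a continuous $\xi$ with $\xi(0)=0$. Each $\xi(t)$ is an eigenvalue of $B^{-1}A$, so $\xi$ is constant and $A\mu_0\equiv0$. The coordinates of $\mu_0$ are linearly independent, so $A=0$. Hence $\mathcal H$ is invertible.

Put $R_n=B\widehat\mu_0-e^\Theta\widehat\mu_1$. It has mean zero by (2.3), and $\sqrt nR_n\Rightarrow\mathbb G$ by Donsker's theorem. Let $\widehat{\mathcal J}$ and $\widehat{\mathcal H}$ be the empirical versions of $\mathcal J$ and $\mathcal H$. They are consistent in operator norm. Since $\widehat\Pi\widehat\mu_1=0$, with probability tending to one the normal equations give

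$$
\widehat B-B=-\widehat{\mathcal H}^{-1}\widehat{\mathcal J}R_n,\qquad
e^{\widetilde\Theta}-e^\Theta=\frac{\widehat\mu_1^{\rm t}\{R_n+(\widehat B-B)\widehat\mu_0\}}{|\widehat\mu_1|^2}.
$$

Slutsky's lemma and the delta method finish the proof. ∎

## 3 General theory

We now drop the requirement that $K$ be the true number of types.

### 3.1 The interval and its coverage

The interval has a global and a local ingredient. The global one is

$$
\widehat F(t,z)=n^{-1}\sum_{i=1}^nY_i(t)I\{Z_i\in J_z\}.
$$

Rectangles form a Vapnik–Chervonenkis class, so with a universal constant (van der Vaart and Wellner, 1996, Theorem 2.14.1),

$$
\mathrm E\|\widehat F-F\|\lesssim n^{-1/2}. \tag{3.1}
$$

The local ingredient, used when $s>0$, is Stoltenberg's estimator with the uniform kernel and a fixed order $p\ge s-1$. With

$$
\zeta_{g,i}=I\{X_i=g,\,|Z_i|\le h\}\,(1,Z_i/h,\dots,(Z_i/h)^p)^{\rm t},\qquad
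\widehat\Gamma_g(t)=\frac1{nh}\sum_i\zeta_{g,i}\zeta_{g,i}^{\rm t}Y_i(t),
$$

it is $\widehat\Theta(\cdot,h)=\widehat A_1-\widehat A_0$, where $\widehat A_g(t)$ is the first coordinate of $(nh)^{-1}\sum_i\int_0^t\widehat\Gamma_g^{-1}\zeta_{g,i}\,dN_i$. Increments are set to zero when either matrix is singular.

For an interval $I$ of length $w$, let $\omega_I(f)$ be the distance in $\|\cdot\|_I$ from $f$ to the polynomials of degree at most $\lceil\beta\rceil$. This is a seminorm, and by Taylor's theorem

$$
\omega_I(f)\le w^{\beta+1}\|f'\|_{(\beta)}. \tag{3.2}
$$

**Lemma 3.1 (Local error).** *Let $s>0$ and $1/n\le h\le1$. There is an event $\Omega_h$ such that, uniformly over $\mathcal P$ and over intervals $I\subset[0,\tau]$ of length $w$, we have $\Pr(\Omega_h^c)\lesssim(nh)^{-1}$ and*

$$
\mathrm E\big[\omega_I\{\widehat\Theta(\cdot,h)-\Theta\};\Omega_h\big]\lesssim w^{\beta+1}h^s+\Big(\frac w{nh}\Big)^{1/2},\qquad
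\mathrm E\big[\|\widehat\Theta(\cdot,h)-\Theta\|;\Omega_h\big]\lesssim h^s+(nh)^{-1/2}.
$$

The proof is in Appendix A.2. For $j=0,1,\dots$ define

$$
\sigma_j=(2j+1)s+\beta+1,\qquad w_j=n^{-1/(2\sigma_j+2j)},\qquad h_j=w_j^{2j+1},\qquad\epsilon_j=w_j^{\sigma_j}.
$$

These choices balance three errors:

$$
\epsilon_j=w_j^{\beta+1}h_j^s=\{w_j/(nh_j)\}^{1/2}=n^{-1/2}w_j^{-j}. \tag{3.3}
$$

Also put $h_\infty=n^{-1/(2s+1)}$ and $\epsilon_\infty=h_\infty^s$.

Let $\mathcal T$ be the set of functions $\vartheta=\int_0^\cdot\vartheta'$ with $\|\vartheta'\|_{(\beta)}\le M$. Given a constant $c_\star$, *accept* $\vartheta\in\mathcal T$ if

$$
D(e^{x\vartheta}\widehat F)<c_\star n^{-1/2} \tag{3.4}
$$

and, when $s>0$, also

$$
|\widehat\Theta(t_0,h_\infty)-\vartheta(t_0)|<c_\star\epsilon_\infty,\qquad
\omega_I\{\widehat\Theta(\cdot,h_j)-\vartheta\}<c_\star\epsilon_j, \tag{3.5}
$$

for $j=1,\dots,K$ and for both $I=[0,w_j]$ and $I=[t_0-w_j,t_0]$. We take $n$ so large that all $w_j\le t_0$. Let $\widehat{\mathcal C}_n$ be the smallest closed interval containing $\vartheta(t_0)$ for every accepted $\vartheta$, and let it be empty if none is accepted. The accepted set is relatively open in the separable space $(\mathcal T,\|\cdot\|)$, so the endpoints are measurable.

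**Theorem 3.2 (Coverage).** *There is a $c_\star$, depending only on $(K,s,\beta,M,\tau,p,a)$, for which $\widehat{\mathcal C}_n$ is honest over $\mathcal P$.*

*Proof.* The true $\Theta$ lies in $\mathcal T$, and $D(e^{x\Theta}\widehat F)\le e^{M\tau}\|\widehat F-F\|$ by (1.5). All the bandwidths satisfy $nh\to\infty$. By (3.1), (3.3), Lemma 3.1 and Markov's inequality, $\Theta$ violates each of the at most $2K+2$ conditions with probability $\lesssim c_\star^{-1}+o(1)$, uniformly over $\mathcal P$. ∎

### 3.2 The length of the interval

The first lemma says that the rank restriction forces $\vartheta-\Theta$ to be nearly constant, except where all functions in some subspace of codimension $m$ are small.

**Lemma 3.3.** *Let Assumption 2 hold, let $d=q-m\ge2$, and let $V$ be $d$-rigid. Suppose that $\|\varphi\|\le2M\tau$ and $D(e^{x\varphi}F^0)<\eta$, with $\eta$ below a positive constant depending on $P$. Then there are a number $\ell$ and a $d$-dimensional subspace $W\subset V_*$ such that*

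$$
\|(\varphi-\ell)v\|\lesssim\eta|v|,\qquad v\in W .
$$

*If $m=0$ and $\varphi(0)=0$, then $\|\varphi\|\lesssim\eta$.*

*Proof.* Put $\xi=e^\varphi$. Take a kernel $R$ of rank at most $K$ within $\eta$ of $\xi^xF^0$, and let $E$ be the span of the functions $R(\cdot,z)$. Let $V_g$ be the span of the $y_k$ for the types occurring on side $g$.

On that side the corresponding $F_k$ are linearly independent. Hence for each such $k$ there is a finite linear combination of evaluations in $z$ that maps $F_k$ to one and the others to zero. Applying these combinations to $R$ gives linear maps $L_g:V_g\to E$ with

$$
\|L_0u-u\|\lesssim\eta|u|,\qquad\|L_1v-\xi v\|\lesssim\eta|v| .
$$

Since $\dim V_0+\dim V_1=r+q$ and $\dim E\le r+m$, the pairs $(u,v)$ with $L_0u=L_1v$ form a space of dimension at least $d$. Such pairs satisfy $\|u-\xi v\|\lesssim\eta(|u|+|v|)$, so $|u|\lesssim|v|$ when $\eta$ is small. Thus $v$ determines $u$. We obtain a $d$-dimensional $W'\subset V_1$ and a linear map $L:W'\to V_0$ with $\|Lv-\xi v\|\lesssim\eta|v|$.

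Lemma 2.1 gives a $\lambda$ for which (2.2) holds on $W'$. At a point where a nonzero $v\in W'$ attains its supremum norm, $|\xi-\lambda|\lesssim\eta$. So $\lambda$ is positive and bounded away from zero and infinity. With $\ell=\log\lambda$, it follows that $|\varphi-\ell|\lesssim|\xi-\lambda|$.

Because $Lv\in V_0$ and $|Lv-\lambda v|\lesssim\eta|v|$, the coordinates of $v\in W'$ on the types occurring only to the right are $\lesssim\eta|v|$. Deleting these coordinates maps $W'$ injectively onto a subspace $W\subset V_*$ with the stated property. If $m=0$, then $W=V_*$ contains $y_1$, which is bounded away from zero. This gives the last claim. ∎

The second lemma limits how small such a subspace can be on a short time window.

**Lemma 3.4.** *Let Assumptions 2 and 3 hold, and let $W\subset V_*$ have codimension $m<q$. Let $f$ be bounded, with $\|fv\|\le\eta|v|$ for all $v\in W$. If $w$ is below a positive constant depending on $P$, and $I$ is $[0,w]$ or $[t_0-w,t_0]$, then*

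$$
\|f\|_I\lesssim\eta w^{-m}+\omega_I(f),
$$

*with a constant that does not depend on $W$.*

*Proof.* Let $t_*$ be $0$ or $t_0$, according to the choice of $I$. By the Wronskian condition, the map $v\mapsto(v(t_*),\dots,v^{(m)}(t_*))$ has rank $m+1$ on $V_*$. The orthogonal complement of its kernel has dimension $m+1$, so it contains a unit vector $v\in W$. The map is bounded below on that complement. Therefore the Taylor polynomial $Q_v$ of $v$ at $t_*$, of degree $m$, satisfies

$$
\|Q_v\|_I\gtrsim\max_{j\le m}w^j|v^{(j)}(t_*)|\gtrsim w^m,\qquad \|v-Q_v\|_I\lesssim w^{m+1}\lesssim w\|Q_v\|_I .
$$

Let $Q$ be a polynomial attaining $\omega_I(f)$. For polynomials of bounded degree, $\|Q\|_I\|Q_v\|_I\lesssim\|QQ_v\|_I$. This follows by rescaling $I$ to $[0,1]$ and using compactness of the unit spheres. For small $w$ the error from replacing $Q_v$ by $v$ on the right can be absorbed on the left, and so

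$$
\|Q\|_I\|Q_v\|_I\lesssim\|Qv\|_I\le\eta+2\,\omega_I(f)\|Q_v\|_I .
$$

Divide by $\|Q_v\|_I$ and use $\|f\|_I\le\|Q\|_I+\omega_I(f)$. ∎

**Theorem 3.5 (Length).** *For every $P\in\mathcal P$, the length of $\widehat{\mathcal C}_n$ is $O(\epsilon_\infty)$. If Assumptions 2 and 3 hold, $m\le q-2$, and $V$ is $(q-m)$-rigid, then the length is $O_P(\epsilon_m)$.*

*Proof.* The first claim follows from (3.5) when $s>0$, and from the boundedness of $\mathcal T$ when $s=0$.

For the second, let $\vartheta$ be accepted and put $\varphi=\vartheta-\Theta$. By (3.4) and (3.1),

$$
D(e^{x\varphi}F^0)<\eta_n:=c_\star n^{-1/2}+e^{M\tau}\|\widehat F-F\|=O_P(n^{-1/2}).
$$

If $m=0$, Lemma 3.3 finishes the proof.

Let $m\ge1$, and let $I_1,I_2$ be the two windows of length $w_m$. Uniformly over accepted $\vartheta$ we have $\omega_{I_i}(\varphi)=O_P(\epsilon_m)$. For $s>0$ this follows from (3.5), Lemma 3.1 and (3.3). For $s=0$ it follows from (3.2). Now apply Lemma 3.3, and then Lemma 3.4 with $f=\varphi-\ell$. Since $\varphi(0)=0$, with probability tending to one

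$$
|\varphi(t_0)|\le\|\varphi-\ell\|_{I_1}+\|\varphi-\ell\|_{I_2}\lesssim\eta_nw_m^{-m}+\omega_{I_1}(\varphi)+\omega_{I_2}(\varphi).
$$

By (3.3) the right side is $O_P(\epsilon_m)$, uniformly over accepted $\vartheta$. ∎

### 3.3 Optimality

Write $S_k(t)=\exp(-\int_0^t\alpha_k)$. The next lemma says when the spare types can hide a change in the treatment effect.

**Lemma 3.6 (Perturbation).** *Let Assumptions 2–4 hold. Suppose that for each $n$ there are $h\in(0,1]$, numbers $u_{kl}$ and $v_{kj}$, and smooth functions $\gamma,b_1,\dots,b_m,e_1,\dots,e_q$ vanishing at zero, such that*

$$
\gamma S_k=\sum_{l=1}^qu_{kl}S_l+\sum_{j=1}^mv_{kj}b_j+e_k,\qquad k=1,\dots,q, \tag{3.6}
$$

$$
\|b_j\|_{(\beta+1)}\lesssim1,\qquad\|\gamma\|_{(\beta+1)}+|u_{kl}|+|v_{kj}|\lesssim h^s,\qquad\int_0^\tau\{h(\gamma')^2+(e_k')^2\}\,dt\lesssim\frac1n. \tag{3.7}
$$

*Then for every sufficiently small fixed $\delta>0$ there are laws $P_n\in\mathcal P$, with cumulative effect $\Theta+\log(1+\delta\gamma)$, under which one observation has $\chi^2$-divergence $\lesssim\delta^2/n$ from its law under $P$. If $s=0$ and all $e_k=0$, the divergence can be made zero.*

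The proof is in Appendix B.

**Theorem 3.7 (Lower bounds).** *Let Assumptions 2–4 hold. There is a $c>0$ such that every honest interval $\mathcal C_n$ satisfies*

$$
\liminf_{n\to\infty}P\{\operatorname{length}(\mathcal C_n)\ge c\,\epsilon_m\}\ge(1-2a)/2 .
$$

*Suppose in addition that some smooth function $\gamma_0$ satisfies*

$$
\gamma_0(0)=0\ne\gamma_0(t_0),\qquad\dim(V_*+\gamma_0V_*)\le q+m. \tag{3.8}
$$

*Then the same bound holds with $\epsilon_\infty$ in place of $\epsilon_m$, and for $s=0$ the estimand is not identified.*

*Proof.* We verify the conditions of Lemma 3.6 in three cases.

*The case $m=0$.* Take $h=1$, $\gamma(t)=n^{-1/2}t$, $u_{kl}=0$ and $e_k=\gamma S_k$.

*The case $m\ge1$.* Write $(w,h,\epsilon)=(w_m,h_m,\epsilon_m)$ and take

$$
\psi(t)=\Big(\frac w{t+w}\Big)^m,\qquad\gamma=\epsilon(1-\psi).
$$

By scaling, $\|\psi\|_{(\beta+1)}\lesssim w^{-\beta-1}$ and $\int(\psi')^2dt\lesssim w^{-1}$. Extend $S_k$ smoothly to $[-1,\tau]$ and expand it around the pole $-w$ of $\psi$:

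$$
S_k(t)=\sum_{j=1}^mc_{kj}t^{j-1}+(t+w)^mR_k(t).
$$

By the integral form of the remainder, $c_{kj}$, $R_k$ and $R_k'$ are bounded uniformly in $w\le1$. Since $\psi(t)(t+w)^m=w^m$,

$$
\gamma S_k=\epsilon S_k-\epsilon\sum_{j=1}^mc_{kj}t^{j-1}\psi-\epsilon w^mR_k .
$$

Apply the linear map $\mathcal Nf=f-f(0)S_1$, which leaves the left side unchanged. Using (3.3), we obtain (3.6) in the form

$$
\gamma S_k=\epsilon(S_k-S_1)-h^s\sum_{j=1}^mc_{kj}b_j+e_k,
$$

$$
b_j=w^{\beta+1}\mathcal N(t^{j-1}\psi),\qquad e_k=-n^{-1/2}\mathcal NR_k .
$$

The bounds (3.7) hold because $\epsilon\le\epsilon w^{-\beta-1}=h^s$ and $h\epsilon^2/w=1/n$. Also $\gamma(t_0)/\epsilon\to1$.

*The case (3.8).* The $y_k$ and $S_k$ differ by a common factor. Hence at most $m$ of the functions $\gamma_0S_k$ suffice to span all of them modulo $S_1,\dots,S_q$. Take these as the $b_j$, adding zeros if needed. Put $h=h_\infty$, $\gamma=h^s\gamma_0$ and $e_k=0$. Then (3.7) holds because $h^{2s+1}=1/n$.

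In each case the values of $\Theta(t_0)$ under $P$ and $P_n$ differ by at least a constant times $\delta$ times the claimed rate. The total variation distance between the laws of the two samples is at most $\frac12\{(1+\chi^2)^n-1\}^{1/2}$. For small $\delta$ this is below $(1-2a)/2$. Under $P$, an honest interval therefore contains both values with limiting probability at least $1-2a-(1-2a)/2$. Non-identification follows from the last sentence of Lemma 3.6. ∎

**Corollary 3.8 (Exact rates).** *Let Assumptions 2–4 hold.*

*(a) If the products $y_jy_k$, $j\le k\le r$, are linearly independent, then the optimal length at $P$ is of order $n^{-\rho}$, with $\rho$ given by (1.1).*

*(b) Suppose that $q=r$ and $\alpha_k(t)=\alpha_*(t)+\lambda_k$. Let $\varkappa$ be the largest number of times that a positive number occurs among the differences $\lambda_j-\lambda_k$. Then the optimal length is of order $\epsilon_m$ if $m<q-\varkappa$, and of order $\epsilon_\infty$ otherwise.*

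*In every case $\widehat{\mathcal C}_n$ attains the optimal order.*

*Proof.* The cases with rate $\epsilon_m$ follow from Lemma 2.1 and Theorems 3.2, 3.5 and 3.7. For the other cases it remains to check (3.8).

In (a), take $\gamma_0=y_2/y_1-1$. Then $\gamma_0y_1\in V_*$, so the dimension in (3.8) is at most $2q-1\le q+m$. In (b), take $\gamma_0(t)=e^{-\lambda t}-1$, where $\lambda$ is a most frequent positive difference. The dimension is then $2q-\varkappa\le q+m$. ∎

**Remark.** The least favourable change of $\theta$ is concentrated in the first $w_m$ units of time. An early treatment effect is hard to tell from spare types that differ mainly in their early hazard rates and whose proportions shift near the cut-off.

Part (b) shows that the arithmetic of the hazard rates matters too. Take $K=4$, $s=2$ and $\beta=1$. Three types with constant rates $1,2,4$ give the rate $n^{-4/9}$, whereas the rates $1,2,3$ give $n^{-2/5}$. For $s=0$, the first gives $n^{-1/3}$ and the second is not identified.

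### 3.4 Direct effects of the forcing variable

In (1.2), $Z$ affects the potential lifetimes only through $U$. When the number of types is known, this can be relaxed. Let $\widetilde T^g$ have the hazard rate

$$
\alpha_k(t)+\sum_{\nu=0}^p\theta_{g,\nu}(t)z^\nu,\qquad\theta_{0,0}=0,\quad\|\theta_{g,\nu}\|\le M, \tag{3.9}
$$

for a fixed $p$, and keep the rest of Assumption 1 with $s=\beta=0$. This is a polynomial Aalen model on each side, with a latent type added. The effect $\Theta(t,z)=\sum_\nu z^\nu\int_0^t(\theta_{1,\nu}-\theta_{0,\nu})$ now varies with $z$.

Let $\mathcal L$ be the set of functions $\Lambda(t,z)=\sum_\nu\Lambda_{x(z),\nu}(t)z^\nu$ whose coefficients are $M$-Lipschitz and vanish at zero, with $\Lambda_{0,0}=0$. This set is compact. Let $\widehat\Lambda$ minimise $D(\widehat H_\Lambda)$ over $\mathcal L$, where

$$
\widehat H_\Lambda(t,z)=n^{-1}\sum_{i=1}^ne^{\Lambda(t,Z_i)}Y_i(t)I\{Z_i\in J_z\}.
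$$

**Theorem 3.9.** *In the model (3.9), let Assumption 2 hold with $q=r=K$. Suppose that on each side of the cut-off the functions $z^\nu\pi_k(z)$, $0\le\nu\le p$, $1\le k\le K$, are linearly independent in $L^1$. Then*

$$
\max_{g,\nu}\Big\|\widehat\Lambda_{g,\nu}-\int_0^\cdot\theta_{g,\nu}\Big\|=O_P(n^{-1/2}).
$$

*In particular, $\Theta(t,z)$ is estimated at the root-$n$ rate, uniformly in $t$ and $z$.*

The proof is in Appendix C. The independence condition holds, for example, if on each side the $\pi_k$ follow a multinomial logit model with distinct slopes.

## 4 Concluding remarks

With an additive effect and finitely many types, subjects far from the cut-off carry information about the effect at the cut-off. Each spare type removes part of the gain, and $q-1$ spare types remove all of it. The gain rests on assumptions that local methods do not need, namely a bound on the number of types and a restriction on the direct effect of $Z$. Coverage is uniform over $\mathcal P$, but the constants in the length bounds depend on $P$ and can be large when the types are hard to distinguish.

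Three questions are left open. First, the lower bounds assume that the true censoring hazard is the same for all types. Otherwise the event indicators may carry further information, and only the upper bounds are proved. Second, we have not determined the rates when spare types and direct effects are present together. Third, the results concern rates and not constants. We make no efficiency claim for $\widetilde\Theta$, and computing $\widehat{\mathcal C}_n$ is a nonconvex problem for which we give no algorithm.

## A Auxiliary results

### A.1 Proof of Lemma 2.1

(i) Here $W=V$ contains $y_1>0$. By (2.1), $Lv=\xi v$ with $\xi=Ly_1/y_1$. Evaluation at $t$ is therefore an eigenvector of the transpose of $L$, with eigenvalue $\xi(t)$. A continuous function with finitely many values is constant.

(ii) By independence of the products, (2.1) is an identity between quadratic forms in the indeterminates $y_1,\dots,y_r$. Given a nonzero $v\in W$, choose $v'\in W$ not proportional to it. By unique factorisation, $v$ divides $Lv$. So $Lv$ is a multiple of $v$ for every $v\in W$, and $L$ is scalar.

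(iii) Divide by $y_*$. By analyticity, (2.1) then holds on all of $\mathbb R$. So the ratio $\xi=Lv/v$, defined for large $t$, is the same for all nonzero $v\in W$. If $\xi$ has a finite limit at infinity, subtract that constant from $L$ and from $\xi$. Then either $L=0$, or $\xi(t)\sim ce^{-\lambda t}$ with $c\ne0$ and $\lambda\ne0$.

By Gaussian elimination, the nonzero elements of $W$ have exactly $d$ distinct leading exponents $\lambda_k$. In the second case, each of the $d$ numbers $\lambda_k+\lambda$ is the leading exponent of an element of $V$. Then $\lambda$ occurs $d$ times as a difference, contrary to assumption.

For (2.2), take an orthonormal basis $v_1,\dots,v_d$ of $W$. Set $\lambda=d^{-1}\sum_i\langle Lv_i,v_i\rangle$ and $u_i=Lv_i-\lambda v_i$. Then $\sum_i\langle u_i,v_i\rangle=0$, and

$$
\|v_iu_j-v_ju_i\|=\|v_i(Lv_j-\xi v_j)-v_j(Lv_i-\xi v_i)\|\lesssim\eta .
$$

Consider all orthonormal systems $(v_i)$ and all $(u_i)\in V^d$ with $\sum\langle u_i,v_i\rangle=0$ and $\sum|u_i|^2=1$. This set is compact, and by rigidity the continuous function $\max_{i,j}\|v_iu_j-v_ju_i\|$ is positive on it. By homogeneity, our $u_i$ satisfy $|u_i|\lesssim\eta$. This bounds the first term of (2.2), and the triangle inequality bounds the second. ∎

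### A.2 Proof of Lemma 3.1

All constants in this proof are uniform over $\mathcal P$.

*The Taylor remainder.* The functions of $t$ with finite norm $\|\cdot\|_{(\beta)}$ form a Banach algebra under an equivalent norm, and $y(t,z)\ge e^{-2M\tau}$. By (1.4), $\bar\alpha(\cdot,z)$ is thus a smooth function of the vector $\pi(z)$, with values in this algebra and with uniformly bounded derivatives of each order. Let $\varrho(t,z)$ be the remainder of its Taylor expansion of degree $\lceil s\rceil-1$ at $z=0$. Since $\|\pi_k\|_{(s)}\le M$,

$$
\|\varrho(\cdot,z)\|_{(\beta)}\lesssim|z|^s. \tag{A.1}
$$

*The design matrices.* Let $\Gamma_g=\mathrm E\widehat\Gamma_g$. Both $f_Z$ and (1.3) are bounded below, so the smallest eigenvalue of $\Gamma_g(\tau)$ is at least some $2c>0$. The entries of $\widehat\Gamma_g(t)$ have variance $\lesssim(nh)^{-1}$. Let $\Omega_h$ be the event that both $\widehat\Gamma_g(\tau)$ have smallest eigenvalue at least $c$. Chebyshev's inequality gives the bound on $\Pr(\Omega_h^c)$. Since $\widehat\Gamma_g(t)$ decreases in $t$, on $\Omega_h$ the eigenvalue bound holds for all $t\le\tau$.

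*The error.* The fit reproduces polynomials of degree $p$. Let $\widehat\varrho_g(t)=(nh)^{-1}\sum_i\zeta_{g,i}Y_i(t)\varrho(t,Z_i)$, and let $[\cdot]_1$ denote the first coordinate. By (1.4), on $\Omega_h$,

$$
\widehat A_g(t)-\int_0^t\{\bar\alpha(u,0)+g\theta(u)\}\,du=\mathcal M_g(t)+\int_0^t[\widehat\Gamma_g^{-1}\widehat\varrho_g]_1\,du .
$$

Here $\mathcal M_g$ is the integral defining $\widehat A_g$, taken against the counting process martingales. We include in its integrand the predictable indicator that the eigenvalue bound holds at the current time, which equals one on $\Omega_h$. The expected predictable variation of $\mathcal M_g$ over $I$ is $\lesssim w/(nh)$. By Doob's inequality, its expected oscillation on $I$ is $\lesssim\{w/(nh)\}^{1/2}$.

By (A.1), $\widehat\varrho_g(u)$ has mean $\lesssim h^s$ and variance $\lesssim h^{2s}/(nh)$. Therefore, for each $u$,

$$
\mathrm E\big[\,|\widehat\Gamma_g^{-1}\widehat\varrho_g-\Gamma_g^{-1}\mathrm E\widehat\varrho_g|;\ \Omega_h\big]\lesssim h^s(nh)^{-1/2}.
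$$

Integrated over $I$, this is $\lesssim\{w/(nh)\}^{1/2}$. Finally, (1.3) and (A.1) give $\|\Gamma_g^{-1}\mathrm E\widehat\varrho_g\|_{(\beta)}\lesssim h^s$. By (3.2), the integral of this function contributes $\lesssim w^{\beta+1}h^s$ to $\omega_I$.

The term $\int\bar\alpha(u,0)\,du$ cancels in $\widehat A_1-\widehat A_0$, which proves the first bound. The same decomposition on $[0,\tau]$ proves the second. ∎

## B Proof of Lemma 3.6

We keep $f_Z$ and the censoring law, and change the types, their probabilities and the effect.

*The types.* Put $b_0=-\sum_{j=1}^mb_j$. Split type 1 into $m+1$ types with untreated survival functions $S_1+\kappa b_j$, $j=0,\dots,m$, each with probability $\pi_1(z)/(m+1)$. By (3.7) we can fix $\kappa>0$ so small that their hazard rates satisfy the bounds of Assumption 4 with a margin not depending on $n$. The split does not change the law of the data, and there are now $K$ types.

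Denote the survival functions of the $q+m$ types occurring on both sides by $S_l^\circ$, and their probabilities by $\pi_l^\circ$. The function $S_1$ is the average of its $m+1$ parts, and $b_j=\{(S_1+\kappa b_j)-S_1\}/\kappa$. So (3.6) can be written

$$
\gamma S_k-e_k=\sum_la_{kl}S_l^\circ,\qquad|a_{kl}|\lesssim h^s .
$$

Evaluating at $t=0$ shows that $\sum_la_{kl}=0$.

*The perturbed law.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Write $\chi_h(z)=\chi(z/h)$. Define $P_n$ by three changes:

- Replace $\pi_l^\circ(z)$ by $\pi_l^\circ(z)+\delta\chi_h(z)\sum_{k\le q}\pi_k(z)a_{kl}$.
- For the types occurring only to the right, replace $S_k$ by $(1+\delta\gamma)S_k$.
- Replace $\Theta$ by $\Theta+\log(1+\delta\gamma)$.

The probabilities still sum to one. Since $\|\chi_h\|_{(s)}\lesssim h^{-s}$, they change by $\lesssim\delta$ in $\|\cdot\|_{(s)}$. By (3.7), the hazard rates and $\theta$ change by $\lesssim\delta$ in $\|\cdot\|_{(\beta)}$. Assumption 4 then gives $P_n\in\mathcal P$ for small $\delta$.

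*The divergence.* The survival function of $\widetilde T^X$ given $Z=z$ is unchanged for $z<0$. For $z\ge0$ it changes by

$$
\Delta(t,z)=-\frac{\delta e^{-\Theta(t)}}{1+\delta\gamma(t)}\sum_{k\le q}\pi_k(z)\big[\{1-\chi_h(z)\}\gamma(t)S_k(t)+\chi_h(z)e_k(t)\big].
$$

The functions $\gamma$ and $e_k$ vanish at zero, so their supremum norms are controlled by the $L^2$ norms of their derivatives. Also $\gamma'$ is bounded. Hence

$$
\Delta(\tau,z)^2+\int_0^\tau(\partial_t\Delta)^2\,dt\lesssim\delta^2\int_0^\tau\Big\{I\{z\le h\}(\gamma')^2+\sum_k(e_k')^2\Big\}\,dt .
$$

Under $P$, the conditional density of $\widetilde T^X$ on $[0,\tau]$ and the conditional probability of surviving past $\tau$ are bounded below. Integrating over $z\ge0$ and using (3.7), the $\chi^2$-divergence for $(Z,\min(\widetilde T^X,\tau))$ is $\lesssim\delta^2/n$. The observation is a function of this pair and an independent $C$, so its divergence is no larger.

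If $s=0$, we may use $x(z)$ in place of $\chi_h(z)$. When all $e_k=0$, this gives $\Delta\equiv0$. ∎

## C Proof of Theorem 3.9

Let $\Lambda^0\in\mathcal L$ be the true function. For $\Lambda\in\mathcal L$ write $c=\Lambda-\Lambda^0$, with coefficients $c_{g,\nu}$, and $\delta=\max\|c_{g,\nu}\|$. The mean of $\widehat H_\Lambda$ is

$$
H_\Lambda(t,z)=\int_{J_z}e^{c(t,z')}y(t,z')f_Z(z')\,dz' .
$$

Integration by parts in $z$ gives $\sup_\Lambda\|\widehat H_\Lambda-H_\Lambda\|\lesssim\|\widehat F-F\|$. Since $D(H_{\Lambda^0})=0$, it follows from (3.1) that $D(H_{\widehat\Lambda})=O_P(n^{-1/2})$.

*Identification.* Suppose that $D(H_\Lambda)=0$. Then all determinants $\det\{H_\Lambda(t_i,z_j)\}$ of order $K+1$ vanish. So the functions $e^{c(t,\cdot)}y(t,\cdot)$, $t\le\tau$, span at most $K$ dimensions in $L^1$.

Fix a side $g$ and let $Q_t(z)=\sum_{\nu\ge1}c_{g,\nu}(t)z^\nu$. Suppose that some $Q_t$ is nonzero. The map $t\mapsto Q_t$ is continuous and starts at zero, so it takes uncountably many values. For any $J$ we can then choose $Q_{t_1},\dots,Q_{t_J}$ linearly independent over the rationals. Consider on side $g$ the $2^J$ functions

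$$
\prod_{i\in A}\{e^{Q_{t_i}(z)}y(t_i,z)\}\prod_{i\notin A}y(t_i,z),\qquad A\subset\{1,\dots,J\}.
$$

Up to a common positive factor, they are exponentials of distinct polynomials without constant term. Such exponentials are linearly independent: a linear relation extends analytically to $\mathbb R$, where their orders of growth at infinity are distinct.

On the other hand, each of these functions is a polynomial of degree $J$ in at most $2K$ fixed functions, namely the $\pi_k$ and a basis of the span above. Thus $2^J\le(J+1)^{2K}$, which is false for large $J$. So $c_{g,\nu}=0$ for all $\nu\ge1$.

Now $H_\Lambda=e^{xc_{1,0}}F^0$, and Lemma 3.3 with Lemma 2.1(i) gives $c_{1,0}=0$. The continuous function $\Lambda\mapsto D(H_\Lambda)$ therefore vanishes only at $\Lambda^0$. By compactness of $\mathcal L$, the estimator is consistent.

*The rate.* Let $\delta>0$ be small and put $\eta=D(H_\Lambda)+\delta^2$, so that $\eta\lesssim\delta$. On side $g$,

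$$
H_\Lambda(t,z)=\sum_{k,\nu}\big(I\{\nu=0\}+c_{g,\nu}(t)\big)y_k(t)\int_{J_z}(z')^\nu\pi_k(z')f_Z(z')\,dz'+O(\delta^2).
$$

The integrals are linearly independent functions of $z$. As in the proof of Lemma 3.3, there is a space $E$ of dimension at most $K$ that contains, up to errors $\lesssim\eta$, all the functions $(I\{\nu=0\}+c_{g,\nu})y_k$.

Since $c_{0,0}=0$, these functions include $y_1,\dots,y_K$. Their approximants form a basis of $E$, so every $f\in E$ lies at distance $\lesssim\eta\|f\|$ from $V$. Hence each $c_{g,\nu}y_k$ lies at distance $\lesssim\eta$ from $V$. For each $(g,\nu)$ this gives a linear map $L:V\to V$ with $\|Lv-c_{g,\nu}v\|\lesssim\eta|v|$.

By Lemma 2.1(i) and (2.2) with $v=y_1$, the function $c_{g,\nu}$ differs from a constant by $\lesssim\eta$. It vanishes at zero, so $\delta\lesssim D(H_\Lambda)+\delta^2$. For small $\delta$ this gives $\delta\lesssim D(H_\Lambda)$, and taking $\Lambda=\widehat\Lambda$ completes the proof. ∎
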